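# Private Protocols for the Gini Mean Difference in $\ell_p$: One Round and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Gini mean difference of vector-valued data, i.e., the expected distance between the inputs of two users, under $\epsilon$-local differential privacy (LDP). Inputs lie in the unit ball of $\ell_p^d$, and we write $N=n\epsilon^2$ for $n$ users. For $p\le 2$, one round gives a Mean Squared Error (MSE) of $O(1/N)$ in every dimension. We first show that this breaks down for every finite $p>2$: the best one-round MSE valid in all dimensions is $(\log N)^{-4/(p-2)}$, up to a power of $\log\log N$. The lower bound already holds when $d$ is polylogarithmic in $N$. We then give an interactive protocol, with one bit per user, whose MSE is $O((d/N)^{c})$ for some $c=c(p)>0$. Interaction thus reduces the number of users needed for this statistic from exponential to polynomial.

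## 1 Introduction

In the local model of differential privacy (Kasiviswanathan et al., 2011; Duchi et al., 2013), no party sees two inputs at once, so averages over pairs of users need dedicated protocols. Bell et al. (2020) designed such protocols for $U$-statistics. The main example for their generic protocol is the Gini mean difference on $[0,1]$, for which quantization and randomized response give MSE $O(1/\sqrt n\epsilon)$. Ghazi et al. (2023) improved this to $O(\log n/n\epsilon^2)$. Secure computation handles arbitrary kernels, at the price of leaving the local model (Bell et al., 2020; Sinh and Ramon, 2026).

We ask what happens to this example when the inputs are vectors. *Does the difficulty of estimating the average distance $\mathbb E\|X-X'\|$ depend on the norm?* Without privacy, or with secure computation, it does not, since every bounded kernel is estimated at the parametric rate.

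Existing results do not answer this question. Quantization needs a number of bins exponential in the dimension. Ghazi et al. (2023), building on Edmonds et al. (2020), characterize the one-round error up to logarithmic factors by an approximate factorization norm of the kernel, but do not evaluate this norm for distances between vectors. Their interactive protocol needs a number of users polynomial in the factorization norm, which turns out to be exponentially large here. The simulations of Feldman and Ghazi (2017) need either a density bound or a kernel of low communication complexity.

We show that the answer changes abruptly at the Euclidean norm. For $1\le p\le2$, standard tools give MSE $\alpha^2$ with $O(1/\alpha^2\epsilon^2)$ users. For $2<p<\infty$, let
$$\Delta=\min(d,\alpha^{-p})^{1/2-1/p}.$$
With constants depending only on $p$, our results are the following.

1. We give a one-round protocol that reaches MSE $\alpha^2$ with $\exp(O(\Delta\log^2(1/\alpha)))/\epsilon^2$ users.
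2. We prove that every one-round protocol needs $\exp(\Omega(\Delta))/\epsilon^2$ users, even with public randomness.
3. We give a protocol with $O(\log(1/\alpha))$ rounds that needs only $d\,\alpha^{-O(1)}/\epsilon^2$ users.

Exponential gaps between interactive and one-round LDP are known for learning and optimization (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Here the gap occurs for a single descriptive statistic whose kernel is convex and Lipschitz.

Section 2 fixes the setting. Sections 3, 4 and 5 present the three results in the order above, and Section 6 discusses what remains open. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gini Mean Difference

Let $\|\cdot\|$ be the $\ell_p$ norm on $\mathbb R^d$ and $B$ its unit ball. Users hold i.i.d. inputs from an unknown distribution $\mu$ on $B$, and the target is
$$G(\mu)=\mathbb E_{X,X'\sim\mu}\|X-X'\|.$$
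Such averages appear as multivariate measures of inequality (Koshevoy and Mosler, 1997) and of diversity (Rao, 1982). A protocol has *accuracy* $\alpha$ if its MSE is at most $\alpha^2$ for every $\mu$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

### 2.2 Local Differential Privacy

A randomizer $\mathcal R$ is $\epsilon$-LDP if $\Pr[\mathcal R(x)\in E]\le e^\epsilon\Pr[\mathcal R(x')\in E]$ for all inputs $x,x'$ and events $E$. We assume $0<\epsilon\le1$ and set $N=n\epsilon^2$.

Each user applies one such randomizer. In a *one-round* protocol, the randomizers may differ between users and may depend on a public random string. In an *interactive* protocol, they may also depend on the messages of earlier rounds.

Our protocols only use binary randomized response. Applied to a sign and rescaled, it gives an unbiased report of magnitude $(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$.

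### 2.3 Factorization Norm

A *kernel* is a real function $F$ on $\mathcal X\times\mathcal X$, where $\mathcal X$ is finite. Products and exponentials of kernels are entrywise. Let $\gamma(F)$ be the least value of $\max_x\|u_x\|_2\max_y\|v_y\|_2$ over factorizations $F(x,y)=\langle u_x,v_y\rangle$. This is a norm, with $\|F\|_\infty\le\gamma(F)$ and $\gamma(FF')\le\gamma(F)\gamma(F')$. We use two classical facts.

**Grothendieck's inequality** (see Pisier, 2012). There is a random pair of functions $u,v:\mathcal X\to\{\pm1\}$ such that $F(x,y)=2\gamma(F)\,\mathbb E[u(x)v(y)]$ for all $x,y$.

**Schoenberg's theorems** (Schoenberg, 1938). Call $H$ *Hilbertian* if $H(x,y)=\|\Phi(x)-\Phi(y)\|_2^2$ for some map $\Phi$ into a Hilbert space. Then $e^{-H}$ is positive semidefinite, so $\gamma(e^{-H})\le1$ and $1-e^{-H}$ is Hilbertian. Moreover, $\|x-y\|$ is Hilbertian for $1\le p\le2$.

## 3 One-Round Protocols from Factorization

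In all our protocols, users first round their input to an $\eta$-net $\mathcal X\subset B$ of size at most $(3/\eta)^d$. This changes $G$ by at most $2\eta$. When analyzing protocols, we write $\mu$ for the law of the rounded input.

The next lemma is a public-coin form of the factorization mechanisms of Edmonds et al. (2020) and Ghazi et al. (2023).

**Lemma 1.** *For every kernel $F$, there are one-round, one-bit $\epsilon$-LDP protocols which:*

- *(a) estimate $\mathbb E F(X,X')$ with MSE at most $640\gamma(F)^2/N$;*
- *(b) estimate $\mathbb E F(x,X)$ within $\zeta$ for all $x\in\mathcal X$ at once, with probability at least $1-\beta$, using $\lceil72\gamma(F)^2\ln(2|\mathcal X|/\beta)/(\zeta\epsilon)^2\rceil$ users.*

**The case $p\le2$.** Choose $\Phi$ in Schoenberg's theorem with $\Phi(0)=0$. Then $\|x-y\|=\|x\|+\|y\|-2\langle\Phi(x),\Phi(y)\rangle$ has factorization norm at most $4$. Lemma 1(a) with $\eta=\min(1,N^{-1/2})$ gives our baseline.

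**Theorem 1.** *For $1\le p\le2$ and every $d$, one round achieves MSE $O(1/N)$.*

**The case $2<p<\infty$.** We decompose the distance into scales. Let
$$T(x,y)=\|x-y\|^p,\qquad K_s=e^{-T/s^p},\qquad \Gamma_p=\Gamma(1-1/p)\in[1,\sqrt\pi].$$
The formula for the mean of a Fréchet variable reads
$$\Gamma_p\|x-y\|=\int_0^\infty(1-K_s(x,y))\,ds.\tag{1}$$
Given $\alpha\le1/2$, let $\eta$ be the power of two in $(\alpha/64,\alpha/32]$. Set $L=\ln(1/\eta)$, $\mathcal S=\{\eta,2\eta,\dots,1\}$ and $W=\int_1^\infty(1-K_s)\,ds$. Since $K_s\in[0,1]$ is nondecreasing in $s$,
$$\Big|\,\|x-y\|-\frac1{\Gamma_p}\Big(W(x,y)+1-\eta\sum_{s\in\mathcal S}K_s(x,y)\Big)\Big|\le\eta.\tag{2}$$

To track approximation error and factorization norm together, we use a real interpolation norm (Bergh and Löfström, 1976):
$$\nu(F)=\inf\Big\{\sum_j\|F_j\|_\infty^{1-1/p}\gamma(F_j)^{1/p}\ :\ F=\sum_{j\ge0}F_j\Big\}.$$

**Lemma 2.** *Let $2<p<\infty$.*

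- *(a) $\nu$ is a norm with $\|F\|_\infty\le\nu(F)\le\gamma(F)$ and $\nu(FF')\le\nu(F)\nu(F')$. In particular, $\nu(e^F)\le e^{\nu(F)}$.*
- *(b) For each $\zeta>0$, there is $F'$ with $\|F-F'\|_\infty\le\zeta$ and $\gamma(F')\le(2\nu(F))^p\zeta^{1-p}$.*
- *(c) There is $A=A(p)\ge1$ such that $\nu(T)\le A$ and $\nu(W)\le e^A$ on every finite subset of $B$, in every dimension.*

**Analysis.** The difficulty lies in the small scales. Up to logarithms, approximating $K_s$ by a polynomial in $T$ takes degree $s^{-p/2}$. We first discard distant pairs with a filter built from the Mazur map, a device also used in nearest neighbor search (Bartal and Gottlieb, 2019). The polynomial then only has to be accurate for $T\lesssim s^2$, which lowers its degree to about $s^{1-p/2}$. Appendix A gives the details.

**Theorem 2.** *For $2<p<\infty$ and $\alpha\le1/2$, there is a one-round, one-bit $\epsilon$-LDP protocol with accuracy $\alpha$ that uses at most $\epsilon^{-2}\exp(C\Delta\ln^2(1/\alpha))$ users.*

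**Remark 1.** By Lemmas 1 and 2, the moment $\mathbb E\|X-X'\|^p$ can be estimated in one round with $\alpha^{-C}/\epsilon^2$ users in any dimension. The exponential cost, which we show next to be necessary, comes from the $p$-th root inside the expectation.

## 4 Lower Bound for One Round

**Construction.** Draw $x$ uniformly from a $D$-dimensional grid. Obtain $y$ by letting every coordinate take a small random step, and resampling a few coordinates from scratch. The contrast between many small differences and a few large ones comes from streaming lower bounds for $\ell_p$ (Saks and Sun, 2002; Bar-Yossef et al., 2004).

The distance $\|x-y\|$ is sensitive to the number of resampled coordinates. We hide this number from any randomizer chosen without knowledge of $x$. The small steps suppress functions that involve many coordinates. To suppress those that involve few, we draw the resampling rate from one of two distributions with matching moments. These are adapted from the dual polynomial for OR of Špalek (2008), and their use to bound a spectral norm follows the pattern matrix method (Sherstov, 2011).

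**Theorem 3.** *Let $2<p\le\infty$, let $1\le D\le d$ be an integer, and let $\alpha\le10^{-5}D^{-1/p}$. Every one-round $\epsilon$-LDP protocol with accuracy $\alpha$ satisfies*
$$N\ge10^{-12}\,D^{-2/p}\exp\big(D^{1/2-1/p}/514\big).$$
*In particular, $N\ge c\,e^{c\Delta}$ for $p<\infty$ and $\alpha\le10^{-5}$.*

The proof is in Appendix B. Together with Theorem 2, this determines the logarithm of the required $N$ up to a factor $\ln^2(1/\alpha)$, in every dimension. In terms of rates, we obtain the following.

**Corollary 1.** *Let $2<p<\infty$ and let $N$ be large enough. The smallest MSE that one-round protocols can guarantee in all dimensions lies between*
$$c\Big(\frac1{\ln N}\Big)^{4/(p-2)}\quad\text{and}\quad C\Big(\frac{(\ln\ln N)^2}{\ln N}\Big)^{4/(p-2)}.$$
*The lower bound holds for each $d\ge C(\ln N)^{2p/(p-2)}$.*

## 5 Interactive Protocol from Recentering

By Lemma 2, the kernel $K_s$ has polynomial norm on any *known* ball of radius $O(sL^{1/p})$. Moreover, $k_s(x)=\mathbb E K_s(x,X)$ is negligible unless such a ball around $x$ has noticeable mass, and there are few disjoint balls of this kind. The aggregator can therefore use its estimates at one scale to locate the relevant balls for the next. Data-dependent recentering plays a related role in nearest neighbor search (Andoni et al., 2018; Bartal and Gottlieb, 2019).

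**Algorithm.** The subroutine $\mathrm{Query}(F)$ applies Lemma 2(b) and then Lemma 1(b), both with $\zeta=\eta/2$, to a fresh group of users, with $\beta=\eta^4$. Except with probability $\eta^4$, it returns the function $x\mapsto\mathbb EF(x,X)$ with uniform error at most $\eta$.

1. *Coarsest scale.* Set $\hat w=\mathrm{Query}(W)$, $\hat k_1=\mathrm{Query}(K_1)$ and $\mathcal A_0=\mathcal X$.
2. *Refinement.* In round $t=1,\dots,\log_2(1/\eta)$, let $\sigma=2^{1-t}$ and $R=\sigma L^{1/p}$.
   - Let $\mathcal A_t=\{x\in\mathcal A_{t-1}:\hat k_\sigma(x)\ge4\eta\}$.
   - Choose a maximal set of *centers* in $\mathcal A_t$ with pairwise distances greater than $2R$. If there are more than $1/\eta$ centers, stop and output $0$.
   - For each center $z$ and each $s\in\mathcal S\cap[\sigma/2,\sigma)$, call Query on
   $$K_{s,z}(x,y)=K_s(x,y)\,\mathbb I[\|x-z\|\le3R]\,\mathbb I[\|y-z\|\le3R].$$
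   - For $x\in\mathcal A_t$, let $\hat k_s(x)$ be the answer at $x$ for a center within $2R$ of $x$. For other $x$, let $\hat k_s(x)=0$.
3. *Aggregation.* Publish $\hat h=\Gamma_p^{-1}(\hat w+1-\eta\sum_{s\in\mathcal S}\hat k_s)$, clipped to $[0,2]$. Each of $\lceil9/(\eta\epsilon)^2\rceil$ fresh users draws a sign with mean $\hat h(X)-1$ and sends it by randomized response. Output one plus the average report, clipped to $[0,2]$.

**Analysis.** Errors do not accumulate across rounds, because earlier estimates only determine where to look. In Appendix C we prove the following.

**Theorem 4.** *For $2<p<\infty$ and $\alpha\le1/2$, this protocol is $\epsilon$-LDP and has accuracy $\alpha$. It uses at most $\log_2(1/\alpha)+8$ rounds and at most $d\,\alpha^{-C}/\epsilon^2$ users, each sending one bit. Consequently, interaction achieves MSE at most $C(d/N)^c$.*

For example, take $p=4$ and $\alpha=10^{-5}d^{-1/4}$. Then $\mathrm{poly}(d)/\epsilon^2$ users suffice with interaction, while one round needs $\exp(\Omega(d^{1/4}))/\epsilon^2$.

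## 6 Concluding Remarks

**Choice of protocol.** For $p\le2$, one round already gives the rate $O(1/n\epsilon^2)$ that Bell et al. (2020) obtain from two-party computation. For $p>2$, a one-round protocol with a polynomial guarantee does not exist, but interaction with the aggregator restores one without cryptography.

**Limitations.** Our bounds concern the number of users. The protocols work with a net of the ball, and we do not claim polynomial running time or short broadcasts. We have not optimized the constants or the exponent in Theorem 4.

**Future work.** It remains to close the $\ln\ln N$ gap in Corollary 1, to decide whether the factor $d$ in Theorem 4 is needed, and to find how many rounds a polynomial guarantee requires.

## References

- Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I., and Waingarten, E. (2018). Hölder homeomorphisms and approximate nearest neighbors. *FOCS*.
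- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Bartal, Y. and Gottlieb, L.-A. (2019). Approximate nearest neighbor search for $\ell_p$-spaces ($2<p<\infty$) via embeddings. *Theoretical Computer Science*.
- Bell, J., Bellet, A., Gascón, A., and Kulkarni, T. (2020). Private protocols for $U$-statistics in the local model and beyond. *AISTATS*. arXiv:1910.03861.
- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *NeurIPS*.
- Duchi, J., Jordan, M., and Wainwright, M. (2013). Local privacy and statistical minimax rates. *FOCS*.
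- Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *ITCS*. arXiv:1703.00066.
- Feldman, V., Guzmán, C., and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.
- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. (2023). On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM J. Computing*.
- Koshevoy, G. and Mosler, K. (1997). Multivariate Gini indices. *J. Multivariate Analysis*.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS*.
- Rao, C. R. (1982). Diversity and dissimilarity coefficients: a unified approach. *Theoretical Population Biology*.
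- Sachdeva, S. and Vishnoi, N. (2014). Faster algorithms via approximation theory. *Foundations and Trends in TCS*.
- Saks, M. and Sun, X. (2002). Space lower bounds for distance approximation in the data stream model. *STOC*.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. AMS*.
- Sherstov, A. (2011). The pattern matrix method. *SIAM J. Computing*.
- Sinh, Q. and Ramon, J. (2026). Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986.
- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

## A Details and Proofs for One-Round Protocols

### A.1 Proof of Lemma 1

Write $\gamma=\gamma(F)$.

(a) Let $g=\lceil9/\epsilon^2\rceil\le10/\epsilon^2$. If $n<2g$, then $N<20$ and it suffices to output $0$.

Otherwise, form $\lfloor n/2g\rfloor\ge N/40$ groups of $2g$ users. Each group receives an independent public pair $(u,v)$ from Grothendieck's inequality. Half of its users report $u(X)$ by randomized response, and the other half report $v(X)$. Given $(u,v)$, the two averages are independent and unbiased, with second moments at most $2$. Their product, multiplied by $2\gamma$, therefore has mean $\mathbb EF(X,X')$ and variance at most $16\gamma^2$. Averaging over groups gives the claim.

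(b) User $i$ receives an independent public pair $(u_i,v_i)$ and sends a report $Z_i$ of $v_i(X_i)$. For fixed $x$, the variables $2\gamma u_i(x)Z_i$ are independent, have mean $\mathbb EF(x,X)$ and are bounded by $6\gamma/\epsilon$. Apply Hoeffding's inequality and a union bound over $x$. ∎

### A.2 Proof of Lemma 2

Call $\|F\|_\infty^{1-1/p}\gamma(F)^{1/p}$ the *cost* of $F$.

(a) The cost is homogeneous and submultiplicative, and it lies between $\|F\|_\infty$ and $\gamma(F)$. Concatenating decompositions gives the triangle inequality, and multiplying them term by term gives submultiplicativity. The bound on $e^F$ follows from the power series.

(b) We may assume $F\ne0$. Take a decomposition of total cost at most $V=2\nu(F)$, and set $\lambda=(V/\zeta)^p$. Let $F'$ be the sum of the terms with $\gamma(F_j)\le\lambda\|F_j\|_\infty$.

For each such term, $\gamma(F_j)$ is at most $\lambda^{1-1/p}$ times its cost. For each other term, $\|F_j\|_\infty$ is at most $\lambda^{-1/p}$ times its cost. Summing gives $\gamma(F')\le V^p\zeta^{1-p}$ and $\|F-F'\|_\infty\le\zeta$.

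(c) We group coordinates by magnitude, as is done for mean estimation in $\ell_p$ by Feldman et al. (2017). Fix $\zeta\in(0,1]$ and let $\mathcal V=\{\pm(1+\zeta)^{-j}:j\ge0\}$. Obtain $\tilde x$ by rounding each nonzero coordinate of $x$ toward zero to $\mathcal V$. Then $\tilde x\in B$ and $\|x-\tilde x\|\le\zeta$, so $|T(x,y)-T(\tilde x,\tilde y)|\le C\zeta$.

Let $\kappa(a,b)=|a-b|^p-|a|^p-|b|^p$. By the mean value theorem,
$$|\kappa(a,b)|\le C|a||b|^{p-1}\quad\text{when }|a|\le|b|.\tag{3}$$
For $a,b\in\mathcal V$, write $a\sim b$ if $\zeta\le|a/b|\le1/\zeta$. Each $b$ is related to at most $10/\zeta^2$ values $a$. Define
$$T_\zeta(x,y)=\|\tilde x\|^p+\|\tilde y\|^p+\sum_{i:\,\tilde x_i\sim\tilde y_i}\kappa(\tilde x_i,\tilde y_i).$$
By (3), an omitted coordinate has $|\kappa(\tilde x_i,\tilde y_i)|\le C\zeta(|\tilde x_i|^p+|\tilde y_i|^p)$. Hence $\|T-T_\zeta\|_\infty\le C\zeta$.

With orthonormal vectors $e_{i,a}$, the last sum equals $\langle u_x,v_y\rangle$ for
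$$u_x=\sum_{i:\,\tilde x_i\ne0}|\tilde x_i|^{p/2}e_{i,\tilde x_i},\qquad v_y=\sum_{i:\,\tilde y_i\ne0}\ \sum_{a\sim\tilde y_i}\frac{\kappa(a,\tilde y_i)}{|a|^{p/2}}\,e_{i,a}.$$
Clearly $\|u_x\|_2\le1$. For $a\sim b$, (3) gives $|\kappa(a,b)|\le C\zeta^{1-p/2}|a|^{p/2}|b|^{p/2}$, so $\|v_y\|_2^2\le C\zeta^{-2}\zeta^{2-p}$. Thus $\gamma(T_\zeta)\le C\zeta^{-p/2}$.

In the decomposition $T=T_1+\sum_{j\ge1}(T_{2^{-j}}-T_{2^{1-j}})$, term $j$ has cost at most $C2^{-j(1/2-1/p)}$. These costs are summable because $p>2$, which gives $A$. Finally,
$$W=\sum_{k\ge1}\frac{(-1)^{k+1}T^k}{k!\,(pk-1)},$$
so $\nu(W)\le e^A$. ∎

### A.3 Filtering Distant Pairs

**Lemma 3.** *Let $L,Q,V\ge1$. Let $S$ be a kernel with $\nu(S)\le V$, and let $H$ be Hilbertian. Suppose that $0\le S\le H$ everywhere, and that $H\le QL$ wherever $S<L$. Then there is a kernel $F$ with*
$$\|F-e^{-S}\|_\infty\le2e^{-L},\qquad\nu(F)\le(270V)^{CL\sqrt Q}.$$

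*Proof.* Let $\tau=96QL$. We use the following result (Sachdeva and Vishnoi, 2014): for $\tau\ge L\ge1$, some polynomial $P$ of degree $O(\sqrt{\tau L})$ satisfies $|P(t)-e^{-t}|\le e^{-L}$ on $[0,\tau]$. Fix an integer $r\ge\deg P$ with $L\le r\le CL\sqrt Q$.

Write $P(\tau w)=\sum_{k\le r}a_kw^k$. This polynomial is bounded by $2$ on $[0,1]$, so its coefficients in the shifted Chebyshev basis are bounded by $4$. The absolute values of the coefficients of the $k$-th shifted Chebyshev polynomial sum to at most $6^k$. Hence $\sum_k|a_k|\le5\cdot6^r\le30^r$.

Define
$$q=e^{-H/(16QL)},\qquad\chi=\sum_{k=r}^{2r}\binom{2r}kq^k(1-q)^{2r-k},\qquad F=\chi\,P(S).$$
Since $\gamma(q)\le1$ and $\gamma(1-q)\le2$, we have $\gamma(\chi)\le9^r$. Therefore $\nu(F)\le(270V)^r$.

Entrywise, $\chi$ is a binomial tail, so $0\le\chi\le1$, $\chi\le(4q)^r$ and $1-\chi\le(4(1-q))^r$. Where $S\le\tau$, we have
$$|F-e^{-S}|\le e^{-L}+(1-\chi)e^{-S}.$$
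We consider three cases.

- If $S<L$, then $1-q\le1/16$, so $1-\chi\le4^{-r}\le e^{-L}$.
- If $L\le S\le\tau$, then $e^{-S}\le e^{-L}$.
- If $S=w\tau$ with $w>1$, then $q\le e^{-6w}$. Hence $|F|\le(120we^{-6w})^r\le e^{-L}$, and also $e^{-S}\le e^{-L}$.

In each case the error is at most $2e^{-L}$. ∎

### A.4 Proof of Theorem 2

Recall that $e^{-L}=\eta$. We claim that for each $s\in\mathcal S$ there is a kernel $F_s$ with
$$\|F_s-K_s\|_\infty\le3\eta,\qquad\nu(F_s)\le\exp(C\Delta L^2).\tag{4}$$

**Case $d\ge\alpha^{-p}$.** Let $\phi(a)=\operatorname{sign}(a)|a|^{p/2}$, and let $\Phi$ apply $\phi$ to each coordinate. For real $a,b$,
$$2^{1-p/2}|a-b|^{p/2}\le|\phi(a)-\phi(b)|\le\tfrac p2|a-b|\max(|a|,|b|)^{p/2-1}.$$
Squaring, summing and using Hölder's inequality, we get for $x,y\in B$
$$2^{2-p}\|x-y\|^p\le\|\Phi(x)-\Phi(y)\|_2^2\le\tfrac{p^2}2\|x-y\|^2.$$
Take $S=T/s^p$ and $H=2^{p-2}s^{-p}\|\Phi(x)-\Phi(y)\|_2^2$, so that $S\le H$. If $S<L$, then $\|x-y\|^2\le s^2L$, and so $H\le QL$ with $Q=2^pp^2s^{2-p}$. Since $\sqrt Q\le C\eta^{1-p/2}\le C\Delta$ and $\nu(S)\le A\eta^{-p}$, Lemma 3 gives (4).

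**Case $d<\alpha^{-p}$.** Put $w_i=|x_i-y_i|/(sL^{1/p})$ and
$$S=L\sum_i\min(w_i^p,1),\qquad H=2L\sum_i(1-e^{-w_i^2}).$$
The kernels $e^{-S}$ and $K_s$ agree unless some $w_i>1$, in which case both are at most $\eta$.

The kernel $H$ is Hilbertian, and $S\le H$ because $\min(w^p,1)\le\min(w^2,1)\le2(1-e^{-w^2})$. If $S<L$, then $\sum_iw_i^p<1$, so $H\le2L\sum_iw_i^2\le QL$ with $Q=2d^{1-2/p}=2\Delta^2$.

Each summand of $S$ is a function $g(x_i,y_i)$ that is bounded by $L$ and $(pL/s)$-Lipschitz in its first argument. The identity
$$g(a,b)=g(-1,b)+\int_{-1}^1\mathbb I[t\le a]\,\partial_1g(t,b)\,dt$$
gives $\gamma(g)\le L+2pL/s$. Thus $\nu(S)\le d(L+2pL/\eta)\le\eta^{-C}$, and Lemma 3 again gives (4).

**Conclusion.** Replace each $K_s$ by $F_s$ in (2), and apply Lemma 2(b) with $\zeta=\eta$. We obtain a kernel $F'$ within $5\eta$ of the distance, with $\gamma(F')\le\exp(C\Delta L^2)$. Run Lemma 1(a) on $F'$.

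Approximation and rounding contribute an error of at most $7\eta\le\alpha/2$. The root MSE from Lemma 1(a) is at most $\alpha/2$ once $N\ge2560\gamma(F')^2/\alpha^2$. Since $L\le C\ln(1/\alpha)$ and $\Delta\ge1$, the theorem follows. ∎

## B Details and Proofs for Lower Bound

### B.1 Matching Moments

**Lemma 4.** *For each integer $m\ge1$, there are nodes $t_0,\dots,t_m\ge0$ and weights $\psi_0,\dots,\psi_m$ with $\psi_0=1$, $\sum_i\psi_i=0$ and $\sum_i|\psi_i|\le4$, such that $\hat\psi(u)=\sum_i\psi_ie^{-ut_i}$ satisfies*
$$0\le\hat\psi(u)\le(mu)^m\ \text{ for }u\ge0,\qquad\hat\psi(u)\ge\tfrac12\ \text{ for }u\ge8.$$

*Proof.* Let $r=m-1$. Take the nodes $0,\frac14,1^2,2^2,\dots,r^2$, in this order, and set
$$\psi_i=\frac{(-1)^m\prod_{l\ge1}t_l}{\prod_{l\ne i}(t_i-t_l)}.$$
Then $\psi_0=1$. By the mean value theorem for divided differences,
$$\hat\psi(u)=\frac{(r!)^2}{4\,m!}\,u^me^{-u\theta}\quad\text{for some }\theta=\theta(u)\ge0.$$
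This proves the first bound and, at $u=0$, that $\sum_i\psi_i=0$.

The weight at $1/4$ has absolute value $\prod_{j\le r}(1-\frac1{4j^2})^{-1}\le\pi/2$, by Wallis' product. The weight at $j^2$ has absolute value
$$\frac2{4j^2-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{4j^2-1},$$
and these bounds sum to at most $1$. Hence $\sum_{i\ge1}|\psi_i|\le3$, and $\hat\psi(u)\ge1-3e^{-u/4}\ge1/2$ for $u\ge8$. ∎

### B.2 Two Nearly Identical Markov Kernels

Let $M=\lceil256D^{1/p}\rceil$, $I=\{1/M,2/M,\dots,1\}$, $\Omega=I^D$ and $m_0=\lfloor\sqrt D/(4M)\rfloor$.

For $p=\infty$, we read $e^{-(z/s)^p}$ as $\mathbb I[z\le s]$ and $\Gamma_p$ as $1$. Then for all $p\in(2,\infty]$, identity (1) holds and $K_s(x,y)=\prod_ie^{-(|x_i-y_i|/s)^p}$.

**Lemma 5.** *There are stochastic matrices $P_+,P_-$ on $\Omega$ such that $\|P_+-P_-\|_{2\to2}\le e^{-m_0}$ and, for $x$ uniform on $\Omega$,*
$$\mathbb E_x\,\mathbb E_{y\sim P_-(x,\cdot)}\|x-y\|-\mathbb E_x\,\mathbb E_{y\sim P_+(x,\cdot)}\|x-y\|\ge10^{-4}.$$

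*Proof.* Let $\Lambda$ be the walk on $I$ that moves to each existing neighbor with probability $1/4$ and otherwise stays. It is symmetric, with eigenvalues $\cos^2(\pi j/2M)$ for $0\le j<M$. All but the first lie in $[0,e^{-1/M^2}]$. Let $\Pi$ be the matrix that resamples uniformly from $I$, and set
$$P_t=\big(e^{-16t/D}\Lambda+(1-e^{-16t/D})\Pi\big)^{\otimes D}.$$
Apply Lemma 4 with $m=\max(m_0,1)$. The positive and negative parts of $\psi$ have the same mass $Z\in[1,2]$. Define $P_\pm=Z^{-1}\sum_i\max(\pm\psi_i,0)P_{t_i}$, so that $P_+-P_-=Z^{-1}\sum_i\psi_iP_{t_i}$.

**Spectral norm.** Tensor products of eigenvectors of $\Lambda$ form an orthogonal basis that diagonalizes every $P_t$. On a product with $k$ nonconstant factors, the eigenvalue of $\sum_i\psi_iP_{t_i}$ lies between $0$ and
$$e^{-k/M^2}\hat\psi(16k/D)\le e^{-k/M^2}\Big(\frac{16mk}D\Big)^m\le\Big(\frac{16m^2M^2}{eD}\Big)^m.$$
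If $m_0\ge1$, this is at most $e^{-m_0}$. If $m_0=0$, then $\hat\psi(u)=1-e^{-u/4}\le1$, which suffices.

**Gap in distance.** Fix $s>0$. Let $a$ be the expectation of $e^{-(|x_1-y_1|/s)^p}$ when $x_1$ is uniform and $y_1$ is drawn from $\Lambda(x_1,\cdot)$. Let $b$ be the same expectation under $\Pi$.

Under $\Lambda$, the displacement is $0$ with probability at least $1/2$, and is $1/M$ otherwise. Under $\Pi$, it is at least $1/M$ with probability at least $1/2$. Hence $a\ge1/2$ and $a\ge b$.

Write $\mathbb E_t$ for expectation over uniform $x$ and $y\sim P_t(x,\cdot)$. By independence of the coordinates, $\mathbb E_tK_s=(b+(a-b)e^{-16t/D})^D$. Expanding the power gives
$$\sum_i\psi_i\,\mathbb E_{t_i}K_s=a^D\,\mathbb E\,\hat\psi(16k/D),\qquad k\sim\mathrm{Bin}(D,1-b/a).\tag{5}$$
This is nonnegative for every $s$.

Now let $s\in[1/256,1/128]$. The choice of $M$ gives $a^D\ge1/e$. Splitting according to whether $|x_1-y_1|\le1/64$ gives
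$$b\le\tfrac1{32}+\tfrac1M+e^{-4}\le\tfrac18.$$
Thus $b/a\le1/4$, and Markov's inequality for $D-k$ shows that $k\ge D/2$ with probability at least $1/2$. By Lemma 4, (5) is at least $1/(4e)$ on this interval.

Integrating over $s$, and using (1) and $\sum_i\psi_i=0$, we obtain
$$-\frac1Z\sum_i\psi_i\,\mathbb E_{t_i}\|x-y\|\ge\frac1{2\sqrt\pi}\cdot\frac1{256}\cdot\frac1{4e}\ge10^{-4}.\qquad∎$$

### B.3 Proof of Theorem 3

We isolate the distances to a fixed point as in Ghazi et al. (2023), and then apply a standard information bound (Duchi et al., 2013; Edmonds et al., 2020).

Let $\rho=D^{-1/p}$. After padding with zeros, $\rho\Omega\subset B$. For $x\in\Omega$, let $\mu_{x,\pm}$ be the law of $\rho y$ with $y\sim P_\pm(x,\cdot)$. Let $\mu'_{x,\pm}$ be the equal mixture of $\mu_{x,\pm}$ and the point mass at $\rho x$. Then
$$\rho\,\mathbb E_{y\sim P_\pm(x,\cdot)}\|x-y\|=2G(\mu'_{x,\pm})-\tfrac12G(\mu_{x,\pm}).\tag{6}$$

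Fix the public string and a user. Let $f_o(y)$ be the density of the user's message $o$ on input $\rho y$, relative to its law $\lambda$ on some fixed input. By privacy, $f_o(y)\in[e^{-\epsilon},e^\epsilon]$. The $\chi^2$ divergence between the laws of the message under $\mu_{x,+}$ and $\mu_{x,-}$ is therefore at most
$$e^\epsilon\int\big[(P_+-P_-)(f_o-1)\big](x)^2\,d\lambda(o).$$
By Lemma 5, its average over uniform $x$ is at most $e^\epsilon(e^\epsilon-1)^2e^{-2m_0}\le9\epsilon^2e^{-2m_0}$.

Given $x$ and the public string, the messages are independent, so their KL divergences add. Let $\mathrm{TV}_x$ be the total variation distance between the two transcripts, including the public string. From $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,
$$\mathbb E_x\mathrm{TV}_x\le\xi:=\sqrt{4.5N}\,e^{-m_0}.$$
The same bound holds for $\mu'_{x,\pm}$, whose difference is half as large.

We may clip the estimate to $[0,2]$. Its bias is at most $\alpha$, so
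$$|G(\mu_{x,+})-G(\mu_{x,-})|\le2\alpha+2\mathrm{TV}_x,$$
and likewise for $\mu'_{x,\pm}$. Averaging (6) over $x$ and using Lemma 5 gives $10^{-4}\rho\le5\alpha+5\xi$.

Since $\alpha\le10^{-5}\rho$, we get $\xi\ge10^{-5}\rho$, that is, $N\ge10^{-10}\rho^2e^{2m_0}/4.5$. Finally, $M\le257D^{1/p}$ implies $m_0\ge D^{1/2-1/p}/1028-1$, which proves the first claim.

For the second claim, take $D=\min(d,\lfloor(10^{-5}/\alpha)^p\rfloor)\ge c\min(d,\alpha^{-p})$, and absorb the factor $D^{-2/p}$ into the exponential. ∎

### B.4 Proof of Corollary 1

Take $D=\lceil(1028\ln N)^{2p/(p-2)}\rceil$. The right-hand side in Theorem 3 is then at least $10^{-12}D^{-2/p}N^2$, which exceeds $N$ for large $N$. Accuracy $10^{-5}D^{-1/p}$ is therefore impossible when $d\ge D$, which is the lower bound.

For the upper bound, take $\alpha=C'((\ln\ln N)^2/\ln N)^{2/(p-2)}$ with $C'$ a large constant. Since $\Delta\le\alpha^{1-p/2}$, the exponent in Theorem 2 is at most $\ln N$. ∎

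## C Details and Proofs for Interactive Protocol

We prove Theorem 4. Each user sends at most one bit, by randomized response, so the protocol is $\epsilon$-LDP. The calls within a round run in parallel, giving $\log_2(1/\eta)+2\le\log_2(1/\alpha)+8$ rounds.

**Number of users.** The map $x\mapsto x'=(x-z)/(3R)$ sends the ball of radius $3R$ around $z$ into $B$. On this ball,
$$K_s(x,y)=e^{-\lambda T(x',y')},\qquad\lambda=(3R/s)^p\le6^pL.$$
Extending a kernel by zero does not increase $\|\cdot\|_\infty$, $\gamma$ or $\nu$. Lemma 2 therefore gives
$$\nu(K_{s,z})\le e^{6^pAL}=\eta^{-6^pA}.$$
Also $\nu(W),\nu(K_1)\le e^A$. As $\ln|\mathcal X|\le d\ln(3/\eta)$, each call to Query uses at most $d\eta^{-C}/\epsilon^2$ users.

There are at most $2+(1/\eta-1)/\eta\le\eta^{-2}$ calls. Including the last round, the total is at most $d\alpha^{-C}/\epsilon^2$.

**Accuracy of the scale estimates.** Each call uses fresh users, so it fails with probability at most $\eta^4$ given the past. With probability at least $1-\eta^2$, no call fails. On this event, we show by induction that the protocol does not stop early and that the estimates of round $t$ have error at most $2\eta$ on $\mathcal A_t$.

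This is clear for $t=0$. Let $t\ge1$ and $x\in\mathcal A_t$. Scale $\sigma$ was treated in round $t-1$, so $k_\sigma(x)\ge4\eta-2\eta=2\eta$. Since $K_\sigma(x,y)\le\eta$ when $\|x-y\|>R$, the ball of radius $R$ around $x$ has mass at least $\eta$. These balls are disjoint for distinct centers, so there are at most $1/\eta$ centers.

By maximality, $x$ is within $2R$ of some center $z$. If $\|y-z\|>3R$, then $\|x-y\|>R$, and so $K_s(x,y)\le\eta$ for $s\le\sigma$. Hence
$$|k_s(x)-\mathbb EK_{s,z}(x,X)|\le\eta.$$
Adding the error of Query completes the induction.

A point that is discarded by the test at scale $\sigma$ has $k_\sigma(x)<6\eta$. By monotonicity, $k_s(x)<6\eta$ at all smaller scales, where its estimate is $0$. Thus $|\hat k_s-k_s|\le6\eta$ on all of $\mathcal X$, for every $s\in\mathcal S$.

**Final error.** On the same event, (2) gives $|\hat h(x)-\mathbb E\|x-X\||\le8\eta$ for all $x\in\mathcal X$. Rounding to the net adds at most $2\eta$ to the bias, and the last round has variance at most $\eta^2$. On the complementary event, the squared error is at most $4$. Altogether,
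$$\mathrm{MSE}\le(10\eta)^2+\eta^2+4\eta^2\le\alpha^2.\qquad∎$$
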